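# A SHORT PROOF OF LOCALIZATION CONSISTENCY FOR THE LOCAL LEARNING COEFFICIENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The local learning coefficient (LLC) is measured by averaging the loss under a Gibbs distribution with inverse temperature $t$ and a localizing penalty of strength $\gamma$. Anonymous (2026) proved that this measurement converges to the LLC of the target when $\gamma$ grows faster than $\log t$ and slower than every power of $t$. Their proof determines sharp two-parameter asymptotics of the partition function through linear programming and the geometry of moving polyhedra. We prove the same theorem with one integration by parts, along the vector field $\sum_j u_j\log u_j\,\partial_j$ in resolved coordinates. The only other ingredients are a rescaling, the volume of a box, and Jensen's inequality. The argument also gives the convergence rate $O(\log\gamma/\log t)$.

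## 1 INTRODUCTION

Singular learning theory (SLT) describes the complexity of a model near a solution by the rate at which the volume of low-loss parameters shrinks (Watanabe, 2009). This rate is the LLC. Its standard estimator keeps a sampler near the solution with a Gaussian penalty (Lau et al., 2025). The penalty must exclude other solutions without distorting the quantity being measured.

The main theorem of Anonymous (2026), their Theorem 2, shows that both requirements are met when $\gamma_t/\log t\to\infty$ and $\log\gamma_t/\log t\to0$. It is proved by first establishing a limit for ratios of partition functions. This requires asymptotics accurate to a factor $1+o(1)$, which account for most of the work.

We estimate the mean loss directly. Integration by parts expresses it as a mean logarithmic volume divided by $\log t$. Because of this division, we can afford to lose any fixed power of $\gamma$ when estimating the partition function. This has two consequences.

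- **Elementary proof.** The full theorem follows from three short calculus lemmas. We use no lemma of Anonymous (2026) and no asymptotic expansion of a Laplace integral. Resolution of singularities enters only as the hypothesis of the theorem.
- **Error bound.** The proof bounds the localization error by two terms, one for each growth condition.

## 2 RELATED WORK

**SLT and LLC.** For a fixed weight, the asymptotics of singular Laplace integrals are classical (Watanabe, 2009; Greenblatt, 2007). Larsson (2026) describes the limiting measures. Bhattacharya et al. (2020) obtain the order of such integrals by elementary means, using the variables $-\log u_j$ and the Gibbs variational inequality. Our Lemma C.2 is in the same spirit. These results do not directly give the theorem, because the weight $e^{-\gamma_tq}$ changes with $t$.

**LLC estimation.** The estimator of Lau et al. (2025) is based on the WBIC theorem (Watanabe, 2013). That theorem and the consistency result of Elliott et al. (2026) keep the prior fixed. The only earlier proof we know for growing localization is that of Anonymous (2026). It uses parametric linear programming (their Proposition 1), inradius and tube estimates for minimizing faces (their Lemmas C.1–C.3), and a transfer from sharp to smooth cutoffs (their Lemmas C.4–C.5). It then freezes the analytic units, compares charts, and differentiates by convexity. We need none of these steps. We do keep their resolved setting, their notion of volume cost, and their bound on remote mass.

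**Virial identities.** Integrating a Gibbs density by parts along a vector field is the classical route to equipartition laws (Tolman, 1918; see also Magnano & Valsesia, 2020). In SLT, Watanabe (2010) integrates by parts in the energy variable of the limiting posterior. Anonymous (2026, Eq. (26)) use the radial field to derive a finite-scale diagnostic for polynomial losses.

The step that we have not seen before is the use of the logarithmic field, which makes a virial identity prove the limit theorem itself.

## 3 PROBLEM SETUP

**Excess loss and pointwise LLC.** Let $\mathcal W\subset\mathbb R^{d_w}$ be the parameter space. The excess loss $K\ge0$ vanishes at the target $w^*$. The background density $\omega\ge0$ is smooth, and positive near $w^*$. The pointwise LLC is the decay exponent

$$\lambda(w^*)\triangleq\lim_{\varepsilon\downarrow0}\,\lim_{t\to\infty}\frac{-1}{\log t}\log\int_{B_\varepsilon(w^*)}e^{-tK}\omega\,dw .$$

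**Localized measurements.** A localizer is a function $q\ge0$ with $q(w^*)=0$, such as $q(w)=\|w-w^*\|_2^2/2$. We set

$$Z(t,\gamma)\triangleq\int_{\mathcal W}e^{-tK-\gamma q}\omega\,dw,\qquad \Lambda(t,\gamma)\triangleq\frac1{Z(t,\gamma)}\int_{\mathcal W}tK\,e^{-tK-\gamma q}\omega\,dw .$$

For a schedule $\gamma_t$ and a positive number $c\ne1$, we also set

$$\lambda_t^{\rm ratio}(c)\triangleq-\frac1{\log c}\log\frac{Z(ct,\gamma_t)}{Z(t,\gamma_t)} .$$

The task is to show that $\Lambda(t,\gamma_t)$ and $\lambda_t^{\rm ratio}(c)$ both tend to $\lambda(w^*)$.

## 4 VALID LOCALIZATION THEORY

This section states the results and explains the argument. The proofs are in Appendices B and C.

**Resolved local geometry.** We work under Assumption 1 of Anonymous (2026). A resolution map is a proper analytic surjection from a $d_w$-dimensional analytic manifold that is a diffeomorphism outside closed null sets.

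**Assumption 1** (Resolved localization setting). *There are a relatively compact neighborhood $\mathcal V$ of $w^*$ and a resolution map $g:\mathcal M\to\mathcal V$. Finitely many charts cover $\mathcal M$, and on each closed orthant of each chart, reflected so that $u\ge0$,*

$$K\circ g=A\,u^{k},\qquad q\circ g=B\,u^{r},\qquad(\omega\circ g)\,|\det Dg|=C\,u^{d-\mathbf 1}.\tag{1}$$

*The exponents $k,r\in\mathbb N_0^{d_w}$ and $d\in\mathbb R_{>0}^{d_w}$ and the positive analytic units $A,B,C$ may depend on the chart and orthant. Moreover, $\inf_{\mathcal W\setminus\mathcal V}q>0$, and $\int_{\mathcal W}e^{-\bar\gamma q}\omega\,dw<\infty$ for some $\bar\gamma\ge0$.*

**Remark.** As is implicit in the original setting of analytic localizers, $q$ is continuous on $\overline{\mathcal V}$. It is *target-isolating* if $w^*$ is its only zero there. By compactness and Assumption 1, such a $q$ is bounded away from zero outside every neighborhood of $w^*$.

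**Logarithmic virial identity.** In a chart, consider the vector field and the *volume cost*

$$X\triangleq\sum_ju_j\log u_j\,\partial_j,\qquad S\triangleq-\log u^{d}.$$

The field $X$ has three useful properties on the unit cube.

1. Its $j$th component vanishes at $u_j=0$ and $u_j=1$, so integration by parts has no boundary terms.
2. It acts on every monomial $M$ by the same rule, $XM=M\log M$.
3. It is bounded, so it sends units and smooth cutoffs to bounded functions.

Informally, $K$ is of order $1/t$ under the Gibbs distribution, so applying $-X$ multiplies it by about $\log t$. The localizer contributes only $O(\log\gamma)$, and the units contribute $O(1)$. Writing $\langle\cdot\rangle$ for the Gibbs average near the target, we will prove

$$\langle tK\rangle\log t=\langle S\rangle+O(\log\gamma),\qquad\langle S\rangle=\lambda(w^*)\log t+O(\log\gamma).\tag{2}$$

**Example 1** (Tied exponents). Take $K=x^2y^2$ with $\omega=1$ and the Gaussian localizer at the origin. In the chart $(x,y)=(u_1,u_1u_2)$ we have $k=(4,2)$ and $d=(2,1)$, so both ratios $d_j/k_j$ equal $1/2$. In the polyhedral proof, this tie creates a minimizing segment whose length must be tracked. Here $S=\frac12\log t-\frac12\log(tK)$, and the tie needs no attention.

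**Model-agnostic localization class.** Dividing Eq. (2) by $\log t$ and adding the remote mass gives the following bound.

**Theorem 1** (Two-term error bound). *Let Assumption 1 hold with $q$ target-isolating. There are constants $C_0,\delta,t_0>0$ such that, for all $t\ge t_0$ and $\gamma\ge\log t$,*

$$|\Lambda(t,\gamma)-\lambda(w^*)|\le C_0\left(\frac{\log\gamma}{\log t}+t^{\lambda(w^*)}e^{-\delta\gamma}\right).\tag{3}$$

**Theorem 2** (Model-agnostic localization consistency; Anonymous, 2026). *Let Assumption 1 hold with $q$ target-isolating, and suppose that*

$$\gamma_t/\log t\to\infty,\qquad\log\gamma_t/\log t\to0.\tag{4}$$

*Then $\Lambda(t,\gamma_t)\to\lambda(w^*)$, and $\lambda_t^{\rm ratio}(c)\to\lambda(w^*)$ uniformly on compact subsets of $(0,\infty)\setminus\{1\}$.*

**Remark.** Each condition in Eq. (4) removes one term of Eq. (3). The exponential term then decays faster than every power of $t$, so both limits hold at rate $O(\log\gamma_t/\log t)$. For $\gamma_t=(\log t)^p$ with $p>1$, this is $O(\log\log t/\log t)$.

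**Limitation and future perspective.** The constants in Theorem 1 depend on the model, so the bound is not a numerical certificate at a given $t$. We do not claim that the rate is optimal. Like the original theorem, the result concerns the population loss and does not cover empirical or sampling error.

## 5 CONCLUSION

Localization consistency does not require sharp asymptotics of the partition function. One integration by parts reduces it to an estimate of logarithmic accuracy, and the mass of a single box supplies that estimate. All charts and multiplicities are handled together, and a convergence rate follows.

## AI DISCLOSURE

An AI system developed the proof and wrote this paper. The proof has not been formally verified.

## A NOTATION

We write $u^\xi=\prod_ju_j^{\xi_j}$, $|\xi|=\sum_j\xi_j$, and $\mathbf 1=(1,\dots,1)$. Vector inequalities are coordinatewise. The constants in $O(\cdot)$, $\lesssim$, and $\gtrsim$ never depend on $t$, $\gamma$, or $u$.

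## B RESOLVED LOCAL GEOMETRY

This appendix records two standard facts of SLT (Watanabe, 2009): the reduction to cubes and the formula for the LLC. The original proof also starts from them. We include proofs for completeness.

**Lemma B.1** (Centered charts). *There are a smooth function $\rho:\mathcal W\to[0,1]$ equal to $1$ near $w^*$, finitely many analytic maps $g_\alpha:[0,1]^{d_w}\to\mathcal V$, and smooth weights $b_\alpha\ge0$ on $[0,1]^{d_w}$ such that*

$$\int_{\mathcal W}f\rho\,\omega\,dw=\sum_\alpha\int_{[0,1]^{d_w}}(f\circ g_\alpha)\,b_\alpha\,u^{d_\alpha-\mathbf 1}\,du$$

*for all measurable $f\ge0$. Each $g_\alpha$ satisfies Eq. (1) with $k_\alpha,r_\alpha\neq0$. Also $g_\alpha(0)=w^*$ and $b_\alpha(0)>0$.*

*Proof.* Center a chart at each point $p$ of the compact fiber $g^{-1}(w^*)$, absorbing into the units the coordinate factors that do not vanish at $p$. After rescaling, Eq. (1) holds on each orthant of $[-1,1]^{d_w}$. Since $K(w^*)=q(w^*)=0$, the exponents $k$ and $r$ are nonzero.

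Take a smooth $\varphi_p\ge0$ supported in the interior of this cube, with $\varphi_p(p)>0$. Some finite sum $\varphi$ of these functions is positive on the fiber. By properness, it is positive on $g^{-1}(\mathcal N)$ for some neighborhood $\mathcal N\subset\mathcal V$ of $w^*$. Choose $\rho$ with compact support in $\mathcal N$. The finitely many functions $(\rho\circ g)\varphi_p/\varphi$ are smooth, are positive at their centers, and sum to $\rho\circ g$. Now change variables, split the cubes into orthants, and let $b_\alpha$ be the corresponding function times the unit $C_\alpha$. □

**Lemma B.2** (LLC formula). *We have $\lambda(w^*)=\lambda\triangleq\min\{d_{\alpha,j}/k_{\alpha,j}:k_{\alpha,j}>0\}$.*

*Proof.* Let $I(t)$ be the integral of $e^{-tK}\omega$ over a ball around $w^*$ on which $\rho=1$. For fixed $0<\mu<\lambda$, we have $e^{-tK\circ g_\alpha}\lesssim(tu^{k_\alpha})^{-\mu}$, and $u^{d_\alpha-\mu k_\alpha-\mathbf 1}$ is integrable. Hence $I(t)\lesssim t^{-\mu}$.

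Conversely, let $(\alpha,j)$ attain the minimum. A small cube $[0,\varepsilon]^{d_w}$ maps into the ball, and $b_\alpha$ has a positive lower bound on it. On the part where $u_j\le\varepsilon t^{-1/k_{\alpha,j}}$, the function $tK\circ g_\alpha$ is bounded. Hence $I(t)\gtrsim t^{-\lambda}$ for $t\ge1$. □

## C PROOFS OF MODEL-AGNOSTIC LOCALIZATION

We work on the disjoint union of the cubes of Lemma B.1, with the measure $d\nu=u^{d-\mathbf 1}du$. We drop the index $\alpha$ and write $K,q$ for their pullbacks. Set

$$H\triangleq tK+\gamma q,\qquad Z_*\triangleq\int b\,e^{-H}d\nu,\qquad\langle f\rangle\triangleq\frac1{Z_*}\int f\,b\,e^{-H}d\nu .$$

Throughout, $\gamma\ge\log t\ge\max\{2,\bar\gamma\}$. This fixes $t_0$ and ensures that constants are $O(\log\gamma)$.

**Mass near the target.** The first lemma controls all later error terms.

**Lemma C.1** (Mass bounds). *With $N\triangleq\max_\alpha|d_\alpha|$,*

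$$Z_*\gtrsim\int e^{-H/2}d\nu\gtrsim t^{-\lambda}\gamma^{-N}.$$

*In particular, $\langle e^{H/2}\rangle=O(1)$.*

*Proof.* Since $|k|,|r|\ge1$ and the units are bounded above and below, a small fixed $\varepsilon>0$ gives $K(\varepsilon u)\le K(u)/2$ and $q(\varepsilon u)\le q(u)/2$ on every cube. Shrink $\varepsilon$ so that $b\gtrsim1$ on $[0,\varepsilon]^{d_w}$. Restricting $Z_*$ to these small cubes and rescaling gives

$$Z_*\gtrsim\int e^{-H(\varepsilon u)}d\nu\ge\int e^{-H/2}d\nu .$$

Next, choose a cube and an index $j$ with $d_j=\lambda k_j$. Consider the box where $u_j\le t^{-1/k_j}/\gamma$ and $u_i\le1/\gamma$ for $i\ne j$. On it, $tu^k\le1$ and $\gamma u^r\le1$, so $H=O(1)$. Its $\nu$-measure is $t^{-\lambda}\gamma^{-|d|}/\prod_id_i$. □

**The volume cost.** The next two lemmas prove Eq. (2).

**Lemma C.2** (Mean volume cost). $\langle S\rangle=\lambda\log t+O(\log\gamma)$.

*Proof.* On every cube $d\ge\lambda k$, so

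$$S\ge-\lambda\log u^k=\lambda\big(\log t+\log A-\log(tK)\big)\ge\lambda\log t-O(e^{H/2}).$$

Averaging gives the lower bound, by Lemma C.1.

For the upper bound, put $\theta=1-1/\gamma$. Jensen's inequality and Lemma C.1 give

$$e^{\theta\langle S\rangle}\le\langle e^{\theta S}\rangle\lesssim\frac1{Z_*}\sum_\alpha\int_{[0,1]^{d_w}}u^{d_\alpha/\gamma-\mathbf 1}du\lesssim\frac{\gamma^{d_w}}{Z_*}\lesssim t^\lambda\gamma^{N+d_w}.$$

Take logarithms and use $1/\theta\le1+2/\gamma\le1+2/\log t$. □

**Lemma C.3** (Logarithmic virial identity). $\langle tK\rangle\log t=\langle S\rangle+O(\log\gamma)$.

*Proof.* The function $u_j^{d_j}\log u_j$ vanishes at both ends of $(0,1)$ and has the integrable derivative $u_j^{d_j-1}(1+d_j\log u_j)$. Hence, for every $C^1$ function $f$ on the closed cube,

$$0=\sum_j\int\partial_j\big(u_j\log u_j\cdot f\,u^{d-\mathbf 1}\big)\,du=\int\big(Xf+(d_w-S)f\big)\,d\nu .$$

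Take $f=be^{-H}$, sum over the cubes, and divide by $Z_*$. Since $Xb$ is bounded, Lemma C.1 gives

$$\langle-XH\rangle=\langle S\rangle-d_w-\frac1{Z_*}\int(Xb)\,e^{-H}d\nu=\langle S\rangle+O(1).\tag{5}$$

It remains to compute the left side. From $K=Au^k$ we get

$$XK=K(\log u^k+X\log A)=K\big(\log K+O(1)\big),$$

and likewise $Xq=q(\log q+O(1))$. Therefore

$$\begin{aligned}-XH&=tK\log t+\gamma q\log\gamma-tK\log(tK)-\gamma q\log(\gamma q)+O(H)\\&=tK\log t+O(e^{H/2}\log\gamma),\end{aligned}$$

because $x+|x\log x|\lesssim e^{x/2}$ for $x>0$. Insert this into Eq. (5) and use $\langle e^{H/2}\rangle=O(1)$. □

**Remote mass and partition ratios.**

*Proof of Theorem 1.* Lemmas C.2 and C.3 give $\langle tK\rangle-\lambda=O(\log\gamma/\log t)$. By Lemma B.1, we have $Z\ge Z_*$ and

$$Z\cdot(\Lambda-\lambda)=Z_*\big(\langle tK\rangle-\lambda\big)+R,\qquad R\triangleq\int_{\mathcal W}(1-\rho)(tK-\lambda)\,e^{-tK-\gamma q}\omega\,dw .$$

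By target isolation, there is a $\delta>0$ such that $q\ge2\delta$ wherever $\rho<1$. Since $|x-\lambda|e^{-x}\le1+\lambda$ for $x\ge0$,

$$|R|\le(1+\lambda)\,e^{-2\delta(\gamma-\bar\gamma)}\int_{\mathcal W}e^{-\bar\gamma q}\omega\,dw\lesssim e^{-2\delta\gamma}.$$

Lemma C.1 then gives $|R|/Z\lesssim t^\lambda\gamma^Ne^{-2\delta\gamma}\lesssim t^\lambda e^{-\delta\gamma}$. As $\lambda=\lambda(w^*)$ by Lemma B.2, this proves Eq. (3). □

*Proof of Theorem 2.* Fix $a>1$. By Eq. (4), for large $t$ Theorem 1 applies to $(\tau,\gamma_t)$ for every $\tau\in[t/a,at]$, and it gives

$$\sup_{\tau\in[t/a,\,at]}|\Lambda(\tau,\gamma_t)-\lambda(w^*)|=O\!\left(\frac{\log\gamma_t}{\log t}\right)\longrightarrow0.\tag{6}$$

Taking $\tau=t$ proves the first claim.

Differentiation under the integral sign gives $\partial\log Z(\tau,\gamma)/\partial\log\tau=-\Lambda(\tau,\gamma)$. This is justified because $\tau Ke^{-\tau K}\le1$ and $e^{-\gamma q}\omega$ is integrable. Hence

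$$\lambda_t^{\rm ratio}(c)=\int_0^1\Lambda(c^st,\gamma_t)\,ds .$$

By Eq. (6), this tends to $\lambda(w^*)$ uniformly for $c\in[1/a,a]\setminus\{1\}$. Since $a$ is arbitrary, the second claim follows. □
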